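# The complexity of qualification conditions, optimality conditions and sensitivity estimates in semialgebraic minimax programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the computational complexity of the main hypotheses and conclusions of the first-order theory of parametric nonconvex minimax programming. The data are semialgebraic and the dimension is part of the input. The metric qualification condition is complete for the class $\forall\exists\mathbb R$. Every condition lying between the normal qualification condition and the maximum rule for Mordukhovich subdifferentials is hard for this class. The necessary optimality condition is $\exists\forall\mathbb R$-complete, whereas optimality itself belongs to $\forall\mathbb R$. Validity of the maximum rule is complete for the third level $\forall\exists\forall\mathbb R$ of the real polynomial hierarchy. Hence, unless this hierarchy collapses, no qualification condition from its first two levels characterizes the rule. Equality in the standard upper estimate for the subdifferential of the optimal value function is also $\forall\exists\forall\mathbb R$-complete for level-bounded problems. This holds even for unconstrained problems with quadratic data and a unique solution at the reference parameter.

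**Keywords** Parametric minimax programming · Metric qualification condition · Maximum rule · Optimal value function · Mordukhovich subdifferential · Real polynomial hierarchy

**Mathematics Subject Classification** 49J52 · 49K35 · 68Q17 · 90C31 · 90C60

## 1 Introduction

A *discrete minimax problem* asks for the minimum of the largest of finitely many functions. Its first-order theory rests on the *maximum rule*, which estimates the subdifferential of a maximum by the subdifferentials of its components. Together with a sum rule, it gives a necessary optimality condition and an upper estimate for the subdifferential of the *optimal value function*.

For non-Lipschitz functions the rule needs a *qualification condition*. The classical choice is the normal qualification condition [11, 15]. The weaker *metric qualification condition* was developed by Ioffe [8], Ngai and Théra [13] and others, and many related conditions are compared in [10]. An, Hung, Ngoan and Tuyen [2] proved the maximum rule under the metric qualification condition. From it they derived optimality conditions and sensitivity estimates for parametric nonconvex minimax problems.

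Three questions arise from [2]. Can the metric qualification condition be checked? Can it be weakened, without becoming harder to check, to a condition that is necessary and sufficient for the rule? Can one recognize when the sensitivity estimate is an equality? Concerning the last question, Pauwels [14] and Bolte, Pauwels and Traoré [4] showed, for definable data under Lipschitz or qualification assumptions, that such estimates return the gradient at almost every parameter. Their results do not decide what happens at a prescribed parameter.

Earlier complexity results concern other properties. Murty and Kabadi [12] proved that testing local optimality is coNP-hard; see also Ahmadi and Zhang [1]. Tian and So [17] obtained NP- and coNP-hardness results for stationarity of piecewise affine functions. For polynomial data the natural scale is the *real polynomial hierarchy*, studied by Bürgisser and Cucker [5] and by Schaefer and Štefankovič [16]. Problems complete for its second level include the Hausdorff distance problem [9, 16] and the compact escape problem [6, 16]. We know of no earlier completeness result at the second or third level for a qualification condition or a subdifferential rule.

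In this paper, we answer the three questions in terms of this hierarchy. The results are listed below. They concern semialgebraic data, and the last three rows assume level-boundedness.

| Property at a given point | Complexity | Theorem |
|---|---|---|
| Metric or normal qualification condition | $\forall\exists\mathbb R$-complete | 3.1 |
| Validity of the maximum rule | $\forall\exists\forall\mathbb R$-complete | 3.2 |
| Necessary optimality condition | $\exists\forall\mathbb R$-complete | 3.3 |
| A given vector is a subgradient of the value function | $\exists\forall\mathbb R$-complete | 4.1 |
| Equality in the sensitivity estimate | $\forall\exists\forall\mathbb R$-complete | 4.1 |
| $\mu$-inner semicontinuity of the solution map | $\forall\exists\mathbb R$-complete | 4.2 |

The lower bounds in the first two rows hold for the indicator functions of a hyperplane and of an intersection of quadrics. They therefore also apply to subtransversality and to the intersection rule for normal cones. The lower bounds in the last three rows hold for the unconstrained Chebyshev problem $\min_y\|F(x,y)\|_\infty$ with $F$ quadratic.

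The main step is to encode a formula with two quantifier blocks in a cone, and to realize this cone inside a normal cone (Proposition 3.3) and as a subdifferential (Proposition 4.1). The upper bounds use two known devices. One is the replacement of a small parameter by repeated squaring [5]. The other is the removal of a quantifier by an effective Łojasiewicz-type inequality [16].

Section 2 formulates the problems and states the results we quote. Section 3 treats qualification conditions, the maximum rule and optimality conditions. Section 4 deals with sensitivity analysis, and Section 5 contains concluding remarks.

All spaces are Euclidean, with norm $|\cdot|$. We write $\mathbb B_1$ for the closed unit ball of the norm $\|\cdot\|_1$. The distance function and the indicator function of a set $\Omega$ are $d(\cdot,\Omega)$ and $\delta_\Omega$.

## 2 Preliminaries

As in [2], consider the problem

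$$\min_{y\in G(x)}\varphi(x,y),\qquad \varphi:=\max_{1\le k\le m}\varphi_k. \tag{$P_x$}$$

Its optimal value is $\mu(x)$ and its solution set is $M(x)$. The functions $\varphi_k$ are proper and lower semicontinuous, and $\operatorname{gph}G$ is closed. We fix $(\bar x,\bar y)\in\operatorname{gph}G$ with finite value $\bar r=\varphi(\bar x,\bar y)$ and put $I=\{k\mid\varphi_k(\bar x,\bar y)=\bar r\}$. The functions $\varphi_k$ with $k\notin I$ are assumed upper semicontinuous at this point. When the parameter is fixed, we omit it.

**Definition 2.1** (See [11, 15]) Let $\Omega$ be closed and $p\in\Omega$. A vector $\nu$ is a *regular normal* to $\Omega$ at $p$ if $\langle\nu,u-p\rangle\le o(|u-p|)$ for $u\in\Omega$. The *Mordukhovich normal cone* $N(p;\Omega)$ consists of the limits of regular normals at points of $\Omega$ tending to $p$. For a lower semicontinuous function $f$ finite at $p$, put

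$$\partial f(p)=\{v\mid(v,-1)\in N((p,f(p));\operatorname{epi}f)\},\qquad \partial^\infty f(p)=\{v\mid(v,0)\in N((p,f(p));\operatorname{epi}f)\}.$$

We use the following facts from [15, Chapters 6 and 8]. The cone $N(p;\Omega)$ is closed. It is unchanged if regular normals are replaced by *proximal normals*, that is, by vectors $\nu$ for which some $\sigma\in\mathbb R$ satisfies

$$\langle\nu,u-p\rangle\le\sigma|u-p|^2\quad\text{for all }u\in\Omega. \tag{2.1}$$

The normal cone to a product is the product of the normal cones. The set $\partial f(p)$ consists of the limits of regular subgradients $v_i\in\widehat\partial f(p_i)$ with $p_i\to p$ and $f(p_i)\to f(p)$.

Put

$$E(\bar y):=\Big\{\sum_{k\in I}v_k\ \Big|\ (v_k,-\lambda_k)\in N((\bar y,\bar r);\operatorname{epi}\varphi_k),\ \sum_{k\in I}\lambda_k=1\Big\}.$$

In the notation of [2], this is the union of the sets $\sum_{k\in I}\lambda_k\circ\partial\varphi_k(\bar y)$ over the unit simplex. The set $E(\bar x,\bar y)$ is defined in the same way in the joint variables. The *maximum rule*, the *necessary optimality condition* and the *sensitivity estimate* are

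$$\partial\varphi(\bar y)\subset E(\bar y), \tag{MR}$$

$$0\in E(\bar y)+N(\bar y;G), \tag{OC}$$

$$\partial\mu(\bar x)\subset D:=\{x^*\mid(x^*,0)\in E(\bar x,\bar y)+N((\bar x,\bar y);\operatorname{gph}G)\}. \tag{SE}$$

They appear in [2] in Proposition 3.3, Theorem 3.1 and Theorem 4.1, respectively.

**Definition 2.2** The *normal qualification condition* (NQC) holds if vectors $v_k\in\partial^\infty\varphi_k(\bar y)$, $k\in I$, can sum to zero only when they all vanish. The *metric qualification condition* (MQC) holds if there is $\gamma>0$ such that

$$d\Big(p,\bigcap_{k\in I}\operatorname{epi}\varphi_k\Big)\le\gamma\sum_{k\in I}d(p,\operatorname{epi}\varphi_k)\quad\text{for all }p\text{ near }(\bar y,\bar r).$$

Normals to epigraphs have a nonpositive last component. Thus (NQC) is the transversality of the active epigraphs, which implies their subtransversality (MQC); see [10, 13]. Together with [2, Proposition 3.3], this gives

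$$\text{(NQC)}\ \Longrightarrow\ \text{(MQC)}\ \Longrightarrow\ \text{(MR)}. \tag{2.2}$$

We now fix the computational model. Formulas are first-order formulas over the reals. Their polynomials have integer coefficients written in binary and exponents written in unary.

**Definition 2.3** (See [16]) A decision problem belongs to $\forall\exists\mathbb R$ if it has a polynomial-time many-one reduction to the truth of sentences $\forall u\,\exists v\ \Phi(u,v)$. Here $\Phi$ is quantifier-free and $u,v$ are blocks of real variables. The classes for other quantifier prefixes are defined in the same way.

Each class contains the corresponding level of the classical polynomial hierarchy and is contained in PSPACE. The classes are not known to be distinct.

An *input* consists of existential formulas for the sets $\operatorname{epi}\varphi_k$ and $\operatorname{gph}G$, the set $I$, and the data $\bar x,\bar y,\bar r$, which are assumed rational. Our upper bounds are reductions that are correct for every input satisfying the standing assumptions. Our lower bounds use only quantifier-free inputs that satisfy these assumptions by construction.

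We quote two results.

**Theorem 2.1** (See [3, Theorem 14.16]) *For each $j$ there is a polynomial $P$ with the following property. Every prenex formula of length $\ell$ with at most $j$ quantifier blocks is equivalent to a quantifier-free formula whose polynomials have integer coefficients, and whose degrees and coefficient bit sizes are at most $2^{P(\ell)}$.*

**Theorem 2.2** (See [16]) *Let the input be an integer polynomial $f$, and let $\alpha,\beta,\gamma$ range over a cube $[0,1]^l$. Deciding $\forall\beta\,\exists\gamma\ f(\beta,\gamma)=0$ is $\forall\exists\mathbb R$-complete. Deciding $\exists\alpha\,\forall\beta\,\exists\gamma\ f(\alpha,\beta,\gamma)=0$ is $\exists\forall\exists\mathbb R$-complete.*

We end the section with a standard consequence of Theorem 2.1; compare [5].

**Lemma 2.1** *Let $\Phi(\delta)$ be a prenex formula with a fixed positive number of blocks. There is an integer $i$, polynomial in the length of $\Phi$, such that the truth value of $\Phi$ is constant on $(0,\eta]$, where $\eta=2^{-2^i}$. The statement "$\Phi(\delta)$ for all small $\delta>0$" can be converted in polynomial time into an equivalent sentence with the same type of prefix as $\Phi$. The same holds for "for all small $\delta>0$, for all small $\tau>0$, $\Phi(\delta,\tau)$".*

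**Proof** Take $i=P(\ell)+1$. By Cauchy's root bound, no nonzero polynomial supplied by Theorem 2.1 vanishes on $(0,\eta]$. The number $\eta$ is the last component of the unique solution of

$$2\eta_0=1,\qquad \eta_1=\eta_0^2,\quad\dots,\quad\eta_i=\eta_{i-1}^2.$$

By uniqueness, these variables can be added to the first block of $\Phi$, whether that block is existential or universal.

In the case of two parameters, "for all small $\tau>0$, $\Phi(\delta,\tau)$" is a formula in $\delta$ with at most two more blocks. Choose $\eta$ for this formula, and then apply the one-parameter case to $\Phi(\eta,\tau)$. $\square$

## 3 Optimality conditions

### 3.1 Describing and realizing normal cones

Call $S$ a *normal-cone set* if

$$S=\{v\mid A(v,\nu)=0\text{ for some }\nu\in N(\bar p;\Omega)\}.$$

Here $\Omega$ is a closed set given by an existential formula, $\bar p\in\Omega$ is rational, and $A$ is a rational affine map. By the product formula, both sides of (MR), the right-hand side of (OC), and $D$ are normal-cone sets. Such sets need not be closed, which is the difficulty in part (ii) below.

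**Proposition 3.1** (i) *Deciding whether a rational vector belongs to a normal-cone set is in $\exists\forall\mathbb R$.*

(ii) *Deciding whether one normal-cone set is contained in another is in $\forall\exists\forall\mathbb R$.*

**Proof** Let $\Pi$ be the set of pairs $(p,\nu)$ such that $p\in\Omega$ and $\nu$ is a proximal normal at $p$. By (2.1), $\Pi$ has an $\exists\forall$ description of polynomial length. Put

$$h(v,p,\nu)=|A(v,\nu)|^2+|p-\bar p|^2.$$

Then $v\in S$ if and only if $h(v,p_i,\nu_i)\to0$ along some sequence in $\Pi$ with $(\nu_i)$ bounded.

(i) The last condition says that, for all small $c>0$ and all small $\tau>0$, some $(p,\nu)\in\Pi$ satisfies $c|\nu|^2\le1$ and $h(v,p,\nu)<\tau$. Apply Lemma 2.1.

(ii) Let $S'$ be a second normal-cone set, with associated objects $\Pi'$ and $h'$. For $R\ge1$ define

$$e_v(R)=\inf\big(\{1\}\cup\{h'(v,p,\nu)\mid(p,\nu)\in\Pi',\ 1+|\nu|^2\le R\}\big).$$

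This function is nonincreasing in $R$. It is positive for every $R$ exactly when $v\notin S'$. The graph of $(v,R)\mapsto e_v(R)$ is defined by a formula of polynomial length with a bounded number of blocks. By Theorem 2.1, it has a quantifier-free description of degree at most $\Delta=2^j$, where $j$ is polynomial in the input length.

Fix $v\notin S'$. We claim that there is $c>0$ with

$$e_v(R)\ge cR^{-\Delta}\quad\text{for all }R\ge1. \tag{3.1}$$

Substitute $v$ in the quantifier-free description. The graph of $e_v$ has empty interior, so it is covered by the zero sets of finitely many nonzero real polynomials $\sum_iQ_i(R)e^i$ of degree at most $\Delta$. Since $e_v>0$, we may divide by a power of $e$ and assume that $Q_0$ is not the zero polynomial. For large $R$, every root $e\in(0,1]$ then satisfies

$$c_1\le|Q_0(R)|\le e\sum_{i\ge1}|Q_i(R)|\le c_2\,eR^\Delta$$

with positive constants $c_1,c_2$. This proves (3.1) for large $R$. Monotonicity gives it for all $R\ge1$ after decreasing $c$.

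It follows that the complement of $S'$ is the union, over $c>0$, of the sets

$$T_c=\{v\mid h'(v,p,\nu)(1+|\nu|^2)^\Delta\ge c\text{ for all }(p,\nu)\in\Pi'\}.$$

These sets are closed and grow as $c$ decreases. They have an $\forall\exists$ description of polynomial length, because the power $\Delta$ is computed by $j$ squarings.

We claim that $S\not\subset S'$ if and only if, for all small $c>0$ and all small $\tau>0$,

$$\exists v\in T_c\ \ \exists(p,\nu)\in\Pi:\qquad c(|v|^2+|\nu|^2)\le1,\quad h(v,p,\nu)<\tau. \tag{3.2}$$

Any $v\in S\setminus S'$ gives (3.2). Conversely, fix $c$ and let $\tau\downarrow0$. The witnesses have a cluster point $(v,\bar p,\nu)$ with $v\in T_c$, $\nu\in N(\bar p;\Omega)$ and $A(v,\nu)=0$. Hence $v\in S\setminus S'$.

Formula (3.2) has a prenex form of type $\exists\forall\exists$. Lemma 2.1 completes the proof. $\square$

All lower bounds will come from the following systems.

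**Definition 3.1** Let $a\in\mathbb R^n$, $b\in\mathbb R^{n'}$ and $w=(w_0,w_1,\dots)\in\mathbb R^{n''}$. A *test system* is a polynomial map $q(a,b,w)$ with integer coefficients such that:

- each component is a quadratic form in $w$, a bilinear form in $(a,w)$, or a bilinear form in $(b,w)$;
- for some constant $R$, the equation $q(a,b,w)=0$ implies $|w|\le R|w_0|$.

We associate with it the sets

$$Z(a,b)=\{w\mid q(a,b,w)=0\},\qquad U=\{(a,b)\mid Z(a,b)=\{0\}\},$$

$$\Gamma=\{0\}\cup\operatorname{cl}\{a\mid(a,b)\in U\text{ for some }b\}.$$

Each $Z(a,b)$ contains $0$ and is stable under multiplication by real numbers. The set $U$ is open, by compactness of the sphere $|w|=1$. It is invariant under multiplication of $a$ or $b$ by nonzero numbers. Hence $\Gamma$ is a closed symmetric cone, and $\Gamma=\{0\}$ exactly when $U=\emptyset$.

**Proposition 3.2** (i) *Deciding whether $U=\emptyset$ is $\forall\exists\mathbb R$-hard, even if $n=1$ and $a$ does not occur in $q$.*

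(ii) *Deciding whether $\Gamma=\mathbb R^n$ is $\forall\exists\forall\mathbb R$-hard.*

**Proof** We begin with (ii). Take a sentence $\exists\alpha\,\forall\beta\,\exists\gamma\ f=0$ as in Theorem 2.2, and put

$$\psi(\alpha)=\max_\beta\min_\gamma f(\alpha,\beta,\gamma)^2,\qquad V=\min_\alpha\psi(\alpha).$$

The function $\psi$ is continuous, and the sentence is true exactly when $V=0$. Apply Lemma 2.1 to the formula $\exists\alpha\,\forall\beta\,\exists\gamma\ f^2\le\delta$. It gives $\eta=2^{-2^i}$ such that either $V=0$ or $V>\eta$.

For $u=(u^1,\dots,u^l)\in(\mathbb R^2\setminus\{0\})^l$, put $\pi(u)_j=(u^j_1)^2/|u^j|^2$. The map $\pi$ is continuous and onto $[0,1]^l$. Consider the system

$$|u^j|^2=|v^j|^2=|c^j|^2=1\quad(1\le j\le l),\qquad \eta-f(\pi(u),\pi(v),\pi(c))^2=\sigma^2.$$

On the unit circles, $\pi$ involves no division. Introduce one unknown for each arithmetic operation, and compute $\eta$ by repeated squaring. This gives a system of polynomial size whose equations have degree at most two.

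The monomials of $f$ and the powers of $1/2$ are bounded by one. So every solution vector $\xi$ satisfies $|\xi|\le R_0$ for a computable integer $R_0$ of polynomial bit size. Add an unknown $\sigma'$ and the equation $|\xi|^2+\sigma'^2=R_0^2$. Homogenize all equations to degree two with a new variable $w_0$, and let $w=(w_0,\xi,\sigma')$. Finally, for $a,b\in(\mathbb R^2)^l$, append the equations

$$\det(a^j,u^j)=0,\qquad\det(b^j,v^j)=0\qquad(1\le j\le l).$$

The result is a test system with $n=2l$, since its solutions satisfy $|w|^2=(1+R_0^2)w_0^2$. A nonzero solution can be normalized to $w_0=1$. Therefore, when all blocks $a^j,b^j$ are nonzero,

$$(a,b)\in U\iff\min_\gamma f(\pi(a),\pi(b),\gamma)^2>\eta. \tag{3.3}$$

Replacing a block $b^j$ by zero can only enlarge $Z(a,b)$.

If $V>\eta$, then by (3.3) every $a$ with nonzero blocks has some $b$ with $(a,b)\in U$. Thus $\Gamma=\mathbb R^n$. If $V=0$, the vectors $a$ with nonzero blocks and $\psi(\pi(a))<\eta$ form a nonempty open set. For these $a$, no $b$ satisfies $(a,b)\in U$, so $\Gamma\ne\mathbb R^n$. Hence $\Gamma=\mathbb R^n$ exactly when the sentence is false.

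For (i), start from a sentence $\forall\beta\,\exists\gamma\ f=0$. Use the same construction with $\eta=0$, omit $\alpha$ and $u$, and let $a\in\mathbb R$ be a variable that occurs in no equation. The analogue of (3.3) shows that $U=\emptyset$ exactly when the sentence is true. $\square$

We next realize $\Gamma$ by normals to an intersection of quadrics. For a test system $q$ and a further variable $z\in\mathbb R^n$, put

$$C=\{(z,a,b,w)\mid q(a,b,w)=0,\ \langle a,z\rangle=w_0\}. \tag{3.4}$$

**Proposition 3.3** *Every $(z^*,a^*,b^*,w^*)\in N(0;C)$ satisfies $z^*\in\Gamma$. If $U\ne\emptyset$, then*

$$\Gamma\times\{0\}\times\{0\}\times\mathbb R^{n''}\subset N(0;C).$$

**Proof** Let $(z^*,a^*,b^*,w^*)$ be a regular normal at a point $(z,a,b,w)\in C$. It is orthogonal to every line in $C$ through this point.

*Case 1: $(a,b)\in U$.* Then $w=0$, and $C$ contains the line $t\mapsto(z+th,a,b,0)$ for every $h\perp a$. Hence $z^*\in\mathbb Ra\subset\Gamma$.

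*Case 2: $(a,b)\notin U$.* Choose $\omega\in Z(a,b)$ with $\omega_0=1$ and $w=w_0\omega$. If $w\ne0$, take $\omega=w/w_0$; otherwise normalize any nonzero element of $Z(a,b)$. For every $h\in\mathbb R^n$, the set $C$ contains the line

$$t\mapsto\big(z+th,\ a,\ b,\ w+t\langle a,h\rangle\omega\big).$$

Hence $z^*=-\langle w^*,\omega\rangle a$, where $|\omega|\le R$.

In both cases $d(z^*,\Gamma)\le R|w^*||a|$. Passing to the limit along convergent regular normals at points tending to $0$ proves the first assertion.

Now let $(a,b)\in U$ and $\varepsilon>0$. Since $U$ is open, all points $(z',a',b',w')\in C$ near $(0,\varepsilon a,\varepsilon b,0)$ satisfy $w'=0$ and $\langle a',z'\rangle=0$. For these points,

$$\langle a,z'\rangle=\varepsilon^{-1}\langle\varepsilon a-a',z'\rangle=o(|z'|).$$

So $(a,0,0,w^*)$ is a regular normal at $(0,\varepsilon a,\varepsilon b,0)$ for every $w^*$. Let $\varepsilon\downarrow0$ and use the fact that $N(0;C)$ is closed. $\square$

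### 3.2 Qualification conditions, the maximum rule and stationarity

Let $\Omega\ni0$ be the common zero set of finitely many polynomials of degree at most two. Let $g$ be a polynomial of degree at most two with $g(0)=0$. Put

$$\Omega_g=\{(p,t)\mid p\in\Omega,\ t=g(p)\},\qquad H=\{(p,t)\mid t=0\}.$$

We call the input $m=2$, $\varphi_1=\delta_{\Omega_g}$, $\varphi_2=\delta_H$, $\bar y=0$ a *quadric–hyperplane pair*. For such a pair, (MQC) is the subtransversality of $\Omega_g$ and $H$ at $0$. The rule (MR) is the intersection rule $N(0;\Omega_g\cap H)\subset N(0;\Omega_g)+N(0;H)$.

The diffeomorphism $(p,t)\mapsto(p,t-g(p))$ maps $\Omega_g$ onto $\Omega\times\{0\}$. Therefore

$$N(0;\Omega_g)=\{(p^*-\lambda\nabla g(0),\lambda)\mid p^*\in N(0;\Omega),\ \lambda\in\mathbb R\}. \tag{3.5}$$

Since $N(0;H)=\{0\}\times\mathbb R$, we obtain

$$\text{(NQC)}\iff\lambda\nabla g(0)\notin N(0;\Omega)\text{ for all }\lambda\ne0, \tag{3.6}$$

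$$\text{(MR)}\iff N(0;\Omega\cap g^{-1}(0))\subset N(0;\Omega)+\mathbb R\nabla g(0). \tag{3.7}$$

The first theorem covers every condition between the two ends of (2.2).

**Theorem 3.1** (Qualification conditions) *Let* (Q) *be any property of inputs such that* (NQC) $\Rightarrow$ (Q) $\Rightarrow$ (MR). *Then deciding* (Q) *is $\forall\exists\mathbb R$-hard, even for quadric–hyperplane pairs. Both* (MQC) *and* (NQC) *are $\forall\exists\mathbb R$-complete.*

**Proof** Take a test system as in Proposition 3.2(i), and let $C$ be given by (3.4). Add a real variable $u$, and put $\Omega=C\times\mathbb R$ and $g=z-u^2$.

Suppose that $U=\emptyset$. By Proposition 3.3, all vectors in $N(0;\Omega)$ have zero $z$-component. So (NQC) holds by (3.6), and (Q) holds.

Suppose that $U\ne\emptyset$, and choose $(a,b)\in U$ with $a\ne0$. Near $(0,\varepsilon a,\varepsilon b,0,0)$, with $\varepsilon>0$, all points of $\Omega$ have $w=0$. Since $n=1$, they also have $z=0$. The nearby points of $\Omega\cap g^{-1}(0)$ therefore have $u=0$. Letting $\varepsilon\downarrow0$, we see that the unit vector of the $u$-axis belongs to $N(0;\Omega\cap g^{-1}(0))$. All vectors on the right-hand side of (3.7) have zero $u$-component. Thus (MR) fails, and so does (Q).

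Hence (Q) holds exactly when $U=\emptyset$. This proves hardness, and by (2.2) it applies to (MQC) and (NQC).

Condition (MQC) says that the following holds for all small $\delta>0$. For every $p$ with $|p-(\bar y,\bar r)|^2<\delta$ and all $p_k\in\operatorname{epi}\varphi_k$, $k\in I$, there is $p'\in\bigcap_{k\in I}\operatorname{epi}\varphi_k$ with

$$\delta|p-p'|^2\le\sum_{k\in I}|p-p_k|^2.$$

By Lemma 2.1, (MQC) is in $\forall\exists\mathbb R$.

Condition (NQC) fails exactly when there are $v_k\in\partial^\infty\varphi_k(\bar y)$ with zero sum such that some coordinate of some $v_k$ equals $1$ or $-1$. This is a disjunction of polynomially many membership questions for normal-cone sets. By Proposition 3.1(i), it is in $\exists\forall\mathbb R$. $\square$

The rule itself is complete for the next level.

**Theorem 3.2** (Maximum rule) *Deciding* (MR) *is $\forall\exists\forall\mathbb R$-complete. Hardness holds for quadric–hyperplane pairs whose intersection is a coordinate subspace.*

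**Proof** Membership follows from Proposition 3.1(ii). For hardness, take any test system, and put $\Omega=C$ and $g=|z|^2$. On $C$, the equation $z=0$ forces $w_0=0$ and hence $w=0$. Thus

$$C\cap g^{-1}(0)=\{0\}\times\mathbb R^n\times\mathbb R^{n'}\times\{0\}.$$

Since $\nabla g(0)=0$, condition (3.7) reads

$$\mathbb R^n\times\{0\}\times\{0\}\times\mathbb R^{n''}\subset N(0;C).$$

By Proposition 3.3, this holds exactly when $\Gamma=\mathbb R^n$. Apply Proposition 3.2(ii). $\square$

**Corollary 3.1** *Unless $\forall\exists\forall\mathbb R=\exists\forall\exists\mathbb R$, no property decidable in $\exists\forall\exists\mathbb R$ is equivalent to* (MR), *even on quadric–hyperplane pairs. This excludes, in particular, every finite Boolean combination of properties from $\forall\exists\mathbb R$.*

**Proof** By Theorem 3.2, such a property would give $\forall\exists\forall\mathbb R\subset\exists\forall\exists\mathbb R$. Taking complements gives equality. The Boolean combinations in question belong to $\exists\forall\exists\mathbb R$. $\square$

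We now turn to the necessary optimality condition.

**Theorem 3.3** (Necessary optimality condition) *Deciding whether $\bar y$ is a local solution, or a global solution, is in $\forall\mathbb R$. Deciding* (OC) *is $\exists\forall\mathbb R$-complete. Hardness holds when $m=1$ and $G$ is an intersection of quadrics, in each of the following cases:*

(i) *the objective is linear;*

(ii) *the objective is a linear function plus the indicator function of a hyperplane, and $\bar y$ is a global solution.*

**Proof** Global optimality says that $r\ge\bar r$ whenever $y\in G$ and $(y,r)\in\operatorname{epi}\varphi$. This is a universal sentence. For local optimality, add the restriction $|y-\bar y|^2<\delta$ and apply Lemma 2.1. Condition (OC) is in $\exists\forall\mathbb R$ by Proposition 3.1(i).

For hardness, take a test system as in Proposition 3.2(i). Since $n=1$, the cone $\Gamma$ is $\{0\}$ if $U=\emptyset$ and is $\mathbb R$ otherwise. By Proposition 3.3,

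$$(1,0,0,0)\in N(0;C)\iff U\ne\emptyset. \tag{3.8}$$

In case (i), let $G=C$ and $\varphi_1=-z$. Then (OC) at the origin is the left-hand side of (3.8).

In case (ii), let $G=C_g$ with $g=z^2$, and let $\varphi_1=-z+\delta_H$. The objective vanishes on $G\cap H$ and is infinite on the rest of $G$, so the origin is a global solution. By (3.5), condition (OC) is again equivalent to the left-hand side of (3.8). $\square$

**Remark 3.1** Unless $\exists\forall\mathbb R=\forall\mathbb R$, the necessary condition (OC) is therefore strictly harder to decide than the optimality it is meant to test.

## 4 Sensitivity analysis

In this section we also assume that $\bar y\in M(\bar x)$ and that the problem is *level-bounded*. This means that the sets $\{y\in G(x)\mid\varphi(x,y)\le r\}$ are bounded, uniformly for $(x,r)$ in bounded sets. By [15, Theorem 1.17], $\mu$ is then lower semicontinuous and the infimum is attained wherever it is finite. Hence $\operatorname{epi}\mu$ is the closed projection of

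$$W=\{(x,y,r)\mid y\in G(x),\ \varphi(x,y)\le r\},$$

and $\partial\mu(\bar x)$ is a normal-cone set.

The hard instances of Section 3 involve singular sets. Here we use smooth functions and no constraints. A *quadratic Chebyshev problem* is a problem $\min_y\|F(x,y)\|_\infty$ in which all components of $F$ are polynomials of degree at most two. It is the instance of $(P_x)$ whose functions $\varphi_k$ are the components of $F$ and of $-F$.

Given a test system $q$, take

$$x=(z,a,b),\qquad y=(\zeta,\theta,s,\rho,w,e,t_1,t_2,t_3).$$

Here $z,\zeta\in\mathbb R^n$, the vector $e$ has as many components as $q$, and $\theta,s,\rho,t_1,t_2,t_3$ are scalars. Define $F$ by the blocks

$$\begin{aligned}
F_1&=z-\theta\zeta, & F_5&=\rho^2+|w|^2-|a|^2,\\
F_2&=\theta-t_2-|\zeta|^2, & F_6&=(t_1-|a|^2,\ t_2-t_1^2,\ t_3-t_1t_2),\\
F_3&=s-\langle a,\zeta\rangle, & F_7&=e-q(a,b,w),\\
F_4&=\rho s, & F_8&=t_3e.
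\end{aligned} \tag{4.1}$$

The purpose of this choice is as follows. For $(a,b)\notin U$, the function $\mu(\cdot,a,b)$ vanishes. For small $(a,b)\in U$, its graph has a very shallow groove along the hyperplane $a^\perp$, and the walls of the groove produce subgradients nearly parallel to $a$.

**Proposition 4.1** *The problem defined by* (4.1) *is level-bounded. One has $\mu(0)=0$ and $M(0)=\{0\}$, and all solutions tend to $0$ as $x\to0$. At $(\bar x,\bar y)=(0,0)$,*

$$D=\mathbb B_1\times\{0\}\times\{0\},\qquad\partial\mu(0)=(\Gamma\cap\mathbb B_1)\times\{0\}\times\{0\}.$$

**Proof** *Step 1: solutions and the set $D$.* Suppose that $x$ and $F(x,y)$ are bounded. The blocks $F_5,F_6,F_7$ bound $\rho,w,t_1,t_2,t_3,e$. Moreover, $\theta-|\zeta|^2$ and $\theta\zeta$ are bounded, so $\zeta$ and $\theta$ are bounded. Finally, $F_3$ bounds $s$. This proves level-boundedness.

The choice $t_i=|a|^{2i}$, $\theta=|a|^4$, $\rho=|a|$, with all other variables zero, gives

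$$0\le\mu(x)\le\|z\|_\infty. \tag{4.2}$$

If $F(0,y)=0$, then $\rho,w,t_1,t_2,t_3,e,s$ vanish, $\theta=|\zeta|^2$ and $\theta\zeta=0$. So $y=0$. By (4.2) and level-boundedness, all solutions tend to $0$ as $x\to0$.

All functions $\varphi_k$ are active at the origin, so

$$D=\{x^*\mid(x^*,0)=\nabla F(0,0)^\top\lambda,\ \|\lambda\|_1\le1\}.$$

The only nonzero $x$-derivative of $F$ at the origin is $\nabla_zF_1=\mathrm{Id}$, and $\nabla_yF_1(0,0)=0$. This gives the formula for $D$.

*Step 2: a second bound for $\mu$.* The map $\zeta\mapsto(|a|^4+|\zeta|^2)\zeta$ is onto. Choose a preimage $\zeta$ of $z$ and any $w$ with $|w|=|a|$. Put

$$t_i=|a|^{2i},\quad\theta=|a|^4+|\zeta|^2,\quad s=\langle a,\zeta\rangle,\quad\rho=0,\quad e=q(a,b,w).$$

All blocks except $F_8$ vanish. Hence

$$\mu(x)\le|a|^6\min_{|w|=|a|}\|q(a,b,w)\|_\infty. \tag{4.3}$$

Thus $\mu(\cdot,a,b)\equiv0$ if $a=0$ or $(a,b)\notin U$. In addition, $\mu(x)/|a|^6\to0$ as $x\to0$ with $a\ne0$.

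*Step 3: the inclusion "$\subset$".* Let $x^*=(z^*,a^*,b^*)\in\widehat\partial\mu(x)$ with $x$ near $0$. Take $y\in M(x)$ and put $r=\mu(x)$. Since $\varphi(x',y')\ge\mu(x')$ for all $(x',y')$, with equality at $(x,y)$, we have $(x^*,0)\in\widehat\partial\varphi(x,y)$. The formula for a maximum of smooth functions gives

$$(x^*,0)=\nabla F(x,y)^\top\lambda,\qquad\lambda=(\lambda_1,\dots,\lambda_8),\quad\|\lambda\|_1\le1. \tag{4.4}$$

Thus $z^*=\lambda_1\in\mathbb B_1$. By Step 1, $(a^*,b^*)\to0$ as $x\to0$. It remains to show that $d(z^*,\Gamma)\to0$.

If $a=0$ or $(a,b)\notin U$, then $z^*=0$ by Step 2. So let $a\ne0$ and $(a,b)\in U$; then $\mathbb Ra\subset\Gamma$. For $x$ close to $0$ we have $|a|\le1$ and $|\rho|\le1$. The bounds on $F_2$ and $F_6$, together with $r=o(|a|^6)$, give

$$\theta\ge|\zeta|^2+|a|^4-4r\ge|\zeta|^2+\tfrac12|a|^4. \tag{4.5}$$

The components of (4.4) corresponding to $\zeta$, $\theta$ and $s$ are

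$$\theta z^*+2\lambda_2\zeta+\lambda_3a=0,\qquad\lambda_2=\langle z^*,\zeta\rangle,\qquad\lambda_3=-\lambda_4\rho.$$

Therefore

$$\theta z^*+2\langle z^*,\zeta\rangle\zeta=\lambda_4\rho\,a. \tag{4.6}$$

The bounds on $F_3$ and $F_4$ give $|\rho\langle a,\zeta\rangle|\le|\rho s|+|\rho|r\le2r$. Taking the inner product of (4.6) with $\zeta$, we get $|\langle z^*,\zeta\rangle|\le2r/\theta$. By (4.6) and (4.5),

$$d(z^*,\mathbb Ra)\le\frac{4r|\zeta|}{\theta^2}\le\frac{4r}{\theta^{3/2}}\le\frac{12\,r}{|a|^6}.$$

The right-hand side tends to $0$ by Step 2.

*Step 4: the inclusion "$\supset$".* Since $\mu\ge0=\mu(0)$, we have $0\in\partial\mu(0)$. Let $(\hat a,\hat b)\in U$ with $\hat a\ne0$, and put $\hat x=(0,\hat a,\hat b)$. By (4.2), $\mu(\hat x)=0$.

Every solution of $F(\hat x,y)=0$ has $t_3\ne0$, hence $e=0$, hence $w=0$ and $|\rho|=|\hat a|$. It also has $\theta=|\hat a|^4+|\zeta|^2>0$, hence $\zeta=0$ and $\theta=|\hat a|^4$. By (4.2) and level-boundedness, it follows that $|\rho|\to|\hat a|$ and $\theta\to|\hat a|^4$ whenever $x\to\hat x$ and $y\in M(x)$.

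For such $x$ and $y$, the bounds on $F_1,F_3,F_4$ give

$$|\langle a,z\rangle|\le\|a\|_1\,\mu(x)+|\theta||\langle a,\zeta\rangle|\le\Big(\|a\|_1+|\theta|+\frac{|\theta|}{|\rho|}\Big)\mu(x).$$

The expression in parentheses tends to $\kappa:=\|\hat a\|_1+|\hat a|^4+|\hat a|^3$. Consequently,

$$\mu(x)\ge\kappa^{-1}|\langle\hat a,z\rangle|-o(|x-\hat x|).$$

Hence $(\beta\hat a/\kappa,0,0)\in\widehat\partial\mu(\hat x)$ for every $\beta\in[-1,1]$.

Replace $(\hat a,\hat b)$ by $(\varepsilon\hat a,\varepsilon\hat b)$ and let $\varepsilon\downarrow0$. We obtain $(\beta\hat a/\|\hat a\|_1,0,0)\in\partial\mu(0)$. Together with $0$, the vectors $\beta\hat a/\|\hat a\|_1$ are dense in $\Gamma\cap\mathbb B_1$. Since $\partial\mu(0)$ is closed, the proof is complete. $\square$

**Theorem 4.1** (Sensitivity estimate) *For level-bounded problems the following assertions hold.*

(i) *Deciding whether a given rational vector belongs to $\partial\mu(\bar x)$ is $\exists\forall\mathbb R$-complete.*

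(ii) *Deciding whether $\partial\mu(\bar x)=D$ is $\forall\exists\forall\mathbb R$-complete.*

*Both lower bounds hold for quadratic Chebyshev problems in which $M(\bar x)=\{\bar y\}$ and all solutions tend to $\bar y$ as $x\to\bar x$.*

**Proof** The upper bounds follow from Proposition 3.1, since $\partial\mu(\bar x)$ and $D$ are normal-cone sets.

The map (4.1) is computed from $q$ in polynomial time. By Proposition 4.1, when $n=1$ we have $(1,0,0)\in\partial\mu(0)$ exactly when $U\ne\emptyset$. For general $n$, we have $\partial\mu(0)=D$ exactly when $\Gamma=\mathbb R^n$. Apply the two parts of Proposition 3.2. $\square$

**Remark 4.1** The hard instances satisfy all hypotheses of [2, Theorem 4.2]. Written as "minimize $r$ subject to $\varphi_k(x,y)\le r$", they are quadratically constrained programs that satisfy the Mangasarian–Fromovitz condition at every feasible point. The set $D$ consists of the $x$-gradients of the Lagrangian over all Lagrange multipliers, as in Gauvin and Dubeau [7]. So Theorem 4.1 also applies to the classical multiplier estimate of nonlinear programming, taken for the Mordukhovich subdifferential.

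**Remark 4.2** The degree two is the smallest possible for unconstrained problems. If the $\varphi_k$ are affine, then $\varphi$ is convex and $\partial\mu(\bar x)=D$ always holds. Membership in $D$ is then a linear feasibility problem.

**Example 4.1** Let $n=2$, let $b$ be absent, and take

$$q=(w_1^2+w_2^2-w_0^2,\ \ a_1w_1-a_2w_0).$$

This system has a nonzero solution exactly when $|a_2|\le|a_1|$. Hence $\Gamma=\{a\mid|a_1|\le|a_2|\}$. For the problem (4.1), the estimate $D$ is the square $|z_1^*|+|z_2^*|\le1$ in the plane $a^*=0$. The subdifferential $\partial\mu(0)$ is the nonconvex part of this square on which $|z_1^*|\le|z_2^*|$.

It remains to consider the hypothesis on the solution map in [2, Theorems 4.1 and 4.2]. The map $M$ is *$\mu$-inner semicontinuous* at $(\bar x,\bar y)$ if $d(\bar y,M(x_i))\to0$ whenever $x_i\to\bar x$ and $\mu(x_i)\to\mu(\bar x)$.

**Theorem 4.2** *For level-bounded problems, deciding $\mu$-inner semicontinuity of $M$ at $(\bar x,\bar y)$ is $\forall\exists\mathbb R$-complete. Hardness holds for quadratic Chebyshev problems.*

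**Proof** Consider the following $\forall\exists$ formula in $(\tau,\delta)$. For every $(x,y',r)\in W$ with $|x-\bar x|^2<\delta$ and $r<\bar r+\delta$, there is $y$ with $(x,y,r)\in W$ and $|y-\bar y|^2<\tau$.

Since finite infima are attained, the formula says that $d(\bar y,M(x))^2<\tau$ whenever $|x-\bar x|^2<\delta$ and $\mu(x)<\bar r+\delta$. Since $\mu$ is lower semicontinuous, $M$ is $\mu$-inner semicontinuous exactly when, for all small $\tau>0$, the formula holds for all small $\delta>0$. Lemma 2.1 gives the upper bound.

For hardness, take a test system $q(b,w)$ as in Proposition 3.2(i). Put $x=b$, $y=(w,e,u)$ with $u\in\mathbb R$, and

$$F=\big(|w|^2-|b|^2,\ \ e-q(b,w),\ \ (1-u)e,\ \ u(1-u)\big).$$

This problem is level-bounded. Taking $u=1$ shows that $\mu\equiv0$, and clearly $0\in M(0)$.

If $U=\emptyset$, every $M(b)$ contains a point $(w,0,0)$ with $|w|=|b|$. So $M$ is $\mu$-inner semicontinuous at the origin. If $U\ne\emptyset$, choose $(a,b)\in U$ with $b\ne0$. For $\varepsilon>0$, every point of $M(\varepsilon b)$ has $u=1$. So $M$ is not $\mu$-inner semicontinuous at the origin. $\square$

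## 5 Concluding remarks

For semialgebraic minimax problems, the first-order theory occupies three levels of the real polynomial hierarchy. Optimality belongs to the first level. The metric and normal qualification conditions and the necessary optimality condition are complete for classes of the second level. Validity of the maximum rule and, for level-bounded problems, exactness of the sensitivity estimate are complete for the third. Unless the hierarchy collapses, neither of these last two properties can be characterized by conditions of the same complexity as the metric qualification condition.

These are worst-case results, and the reductions use a growing number of variables. The reductions in Section 4 also use a growing number of functions $\varphi_k$. We do not know the complexity of exactness of (SE) when the number of quadratic functions is fixed, or when the only perturbations are the canonical ones $\varphi_k(x,y)=f_k(y)-x_k$.
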